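# Lazy Updates with Nesterov Momentum in the Proximal Setting: A Tight Square-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On sparse data, the mS2GD method of Konečný, Liu, Richtárik and Takáč postpones the updates of idle coordinates and later applies them with a closed formula. Its authors left open whether the accelerated method Acc-Prox-SVRG has an efficient implementation on such data. We answer this for the $\ell_1$ regularizer in the real-number model. With momentum $\beta$, catching up on $\tau\le 1/(1-\beta)$ idle steps takes $\Theta(\sqrt\tau)$ operations in the worst case, even if a large error is allowed. If a mini-batch has $s$ nonzeros and the dimension is $d$, an exact implementation costs $\Theta(\sqrt{sd})$ per iteration over a wide range of parameters, against nearly $s$ for mS2GD. This lower bound holds for every program that outputs the last iterate, on a fixed problem, in expectation over the mini-batches. The cause is that soft-thresholding with momentum is transiently chaotic: it amplifies perturbations by a worst-case factor of $\exp(\Theta(\sqrt\tau\log\tau))$.

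## I. Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\ F(x)+\lambda\|x\|_1,\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\lambda>0$ and

$$f_i(x)=\phi_i(a_i^Tx)+\frac\nu2\|x\|^2,\qquad \nu\ge0.\tag{2}$$

The losses $\phi_i$ are convex, each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with $\mu\ge\nu$ and $\mu>0$. We write $\kappa=L/\mu$. Each row $a_i$ has at most $\omega$ nonzeros, so a mini-batch of $b$ rows has at most $s=b\omega$. We are interested in the case $s\ll d$.

### A. Lazy updates

Variance-reduced methods such as Prox-SVRG [2] and mS2GD [1] add a dense vector in every iteration. A direct implementation therefore pays $d$ per iteration, although it reads only $s$ entries of the data.

The remedy in [1] is to leave a coordinate alone until a sampled row needs it. Lemmas 1 and 2 of [1] then give the effect of all the missed steps in closed form, for the $\ell_2$ and $\ell_1$ regularizers. Similar ideas appeared earlier in [3], [4].

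### B. Lazy updates for accelerated methods

Nitanda's Acc-Prox-SVRG [5] adds Nesterov momentum to the inner loop, and for large mini-batches its gradient complexity bound is better than that of mS2GD. The comparison in [1, Sec. IV-F] raises two reservations about it: accelerated methods accumulate errors, and an efficient sparse implementation may not exist.

Later work obtained sparse updates for other algorithms. Murata and Suzuki [6] describe the difficulty of combining momentum with lazy updates, and adopt dual averaging in order to overcome it. Pedregosa et al. [7] sparsify the step of a method without momentum. For Acc-Prox-SVRG on (1), we know of no published lower bound and no exact implementation with a guarantee better than $O(d)$ per iteration.

### C. Stability of momentum methods

Attia and Koren [8] showed that $T$ steps of Nesterov's method can amplify a perturbation by $\exp(\Theta(T))$. They construct a smooth function along the trajectory so that free motion alternates with steps of derivative zero. The same mechanism drives our construction, but here the function is fixed and has a single kink. Inertial proximal methods are also known to identify zero coordinates in finite time under nondegeneracy conditions [9], [10]. Our results concern the motion before this happens.

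## II. Contributions

We determine how far the lazy updates of [1] extend to Nesterov momentum.

First, we find the cost of one lazy update up to a constant factor (Theorem 1). The lower bound holds for approximate answers too. The upper bound rests on the fact that successive excursions of an idle coordinate to the same side of zero get strictly shorter.

Second, we find the worst-case amplification of errors by an idle coordinate, up to a constant factor in the exponent (Theorem 2).

Third, we give an exact implementation of Acc-Prox-SVRG that costs $O(\sqrt{sd})$ per iteration, and we prove a matching lower bound (Theorem 3). The lower bound does not require the implementation to be lazy or to form any intermediate iterate. For $\kappa\approx n$ and $b\approx\sqrt n$, the loss relative to mS2GD can be $n^{1/4}$, up to a logarithm (Corollary 4).

## III. The Algorithm

### A. Acc-Prox-SVRG

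Let $h$ be the stepsize and put $\gamma=1-h\nu$. We choose the unit of $x$ so that $h\lambda=1$. The proximal map is then $S(z)=\operatorname{sign}(z)\max\{|z|-1,0\}$, applied to each coordinate. For (1) and (2), an epoch of [5] takes the following form.

**Algorithm 1** (one epoch, started from $\tilde x$)

1. Set $x_{-1}=x_0=\tilde x$ and $g=\frac1n\sum_i a_i\phi_i'(a_i^T\tilde x)$.
2. For $t=0,\dots,m-1$:
   - draw $A_t\subseteq[n]$ of size $b$, uniformly and independently;
   - $y_t=x_t+\beta(x_t-x_{t-1})$;
   - $\xi_t=-\frac hb\sum_{i\in A_t}a_i\,[\phi_i'(a_i^Ty_t)-\phi_i'(a_i^T\tilde x)]$;
   - $x_{t+1}=S(\gamma y_t-hg+\xi_t)$.
3. Output $x_m$.

Nitanda takes $\beta=(1-\sqrt{h\mu})/(1+\sqrt{h\mu})$, and an epoch length $m$ of the order of

$$N=\frac1{1-\beta}.$$

For $b$ of order $\sqrt\kappa$ his analysis allows $h=\Theta(1/L)$, so that $N=\Theta(\sqrt\kappa)$.

### B. Idle coordinates

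Coordinate $j$ is *idle* if it is zero in every sampled row. Writing $c=hg^j$ and dropping the index $j$, an idle coordinate obeys

$$x_{t+1}=S(\gamma y_t-c),\qquad y_t=x_t+\beta(x_t-x_{t-1}).\tag{3}$$

A *lazy update over a gap of $t$ steps* computes $(x_t,x_{t-1})$ from $(x_0,x_{-1})$ and $c$.

## IV. Analysis

In this section we state the assumptions and results. Proofs are in the appendices. Constants hidden by asymptotic notation are absolute unless we say otherwise.

### A. Assumptions

**Assumption 1.** We have $0<\beta<1$ and $4\beta/(1+\beta)^2\le\gamma\le1$.

For Nitanda's momentum, $4\beta/(1+\beta)^2=1-h\mu$, so this holds automatically.

**Assumption 2.** Programs operate on real numbers. Each operation $+,-,\times,/$ and each two-way comparison costs one unit.

For lower bounds, a program is an algebraic computation tree [11] with these operations and arbitrary real constants. The tree may depend on all parameters, on the sparsity pattern, and on the whole sequence of mini-batches. Preprocessing based on these is therefore free. Our upper bounds also count index operations and evaluations of $\phi_i'$, at unit cost.

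A floor whose result is at most $W$ in magnitude can be simulated by $O(\log W)$ comparisons. Allowing such floors weakens our lower bounds by at most a factor $O(\log W)$.

### B. Main result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $M=\min\{\tau,N\}$.*

*(i) A lazy update over any gap of at most $\tau$ steps can be done exactly in $O(\sqrt M+\log\tau)$ operations.*

*(ii) If $M$ exceeds an absolute constant, there is $t\le\tau$ such that every program computing $x_t$ with additive error at most $10^{-5}M$ needs $\Omega(\sqrt M)$ operations on some input. This holds already for $c=0$ and $x_0=0$.*

Gaps in Nitanda's method have $\tau=O(N)$, and there the cost is $\Theta(\sqrt\tau)$. The trajectories used in (ii) have amplitude $O(M)$, so the permitted error is a fixed fraction of the amplitude.

The idea behind (ii) is visible in the limiting case $\beta=\gamma=1$, $c=0$, where two trajectories of (3) are

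$$0,\ 2,\ 3,\ 3,\ 2,\ 0\qquad\text{and}\qquad 0,\ 1.6,\ 2.2,\ 1.8,\ 0.4,\ 0.$$

Thresholding makes both land exactly on zero. Their initial speeds differ by $0.4$, but their landing speeds differ by $1.6$. In general, a flight of $k$ steps stretches a window of speeds of width about $2/k$ to width about $2$. The image contains several windows of shorter flights, so the construction can be repeated. Since $\tau$ steps hold about $\sqrt\tau$ flights, the update has $2^{\Omega(\sqrt\tau)}$ affine pieces.

### C. Special cases: $\beta=0$ and $\lambda=0$

The lower bound needs both momentum and the kink. If $\beta=0$, the iterates of (3) are monotone, and bisection gives a lazy update in $O(\log\tau)$ operations. For $\nu=0$, the formula of [1, Lemma 2] needs only one floor and $O(1)$ other operations. If $\lambda=0$, the idle recursion is affine, and repeated squaring takes $O(\log\tau)$ operations.

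### D. Error amplification

Without momentum, an idle step is nonexpansive. With momentum we have the following.

**Theorem 2.** *Let Assumption 1 hold, and let $M=\min\{\tau,N\}$ exceed an absolute constant. The largest Lipschitz constant of $(x_0,x_{-1})\mapsto(x_t,x_{t-1})$ under (3), over all $t\le\tau$ and $c\in\mathbb R$, is*

$$\exp\big(\Theta(\sqrt M\log M)\big).$$

### E. Cost of an epoch

Theorem 1 alone does not bound the cost of an epoch from below. Hard states might seldom occur, and a program might share work between updates or skip some of them. The next theorem rules this out.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $s\le d$.*

*(i) For every data set and every sequence of mini-batches, the output of Algorithm 1 can be computed exactly in*

$$O\big(n\omega+m\sqrt{sd}+d\sqrt m\big)$$

*operations. If $d\le sm$, the last term can be dropped.*

*(ii) There is an absolute constant $C_0$ for which the following holds. Suppose that*

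$$0<\nu<L,\qquad \omega\ge2,\qquad n\ge100\,mb,\qquad C_0\,s\le d\le s\min\{m,N\}.$$

*For every program that computes the output of Algorithm 1 exactly, there is a problem (1), (2) with Huber losses, and a starting point, on which the program uses $\Omega(m\sqrt{sd})$ operations in expectation over the mini-batches.*

The hard problem is fixed before the mini-batches are drawn. The bound holds even if only one coordinate of $x_m$ is requested.

### F. Comparison with mS2GD

**Corollary 4.** *Let $\kappa$ be large and $\nu=\mu$. Take Nitanda's momentum, $h=\Theta(1/L)$, and $b,m=\Theta(\sqrt\kappa)$. For each $\omega\ge2$ there are $n=\Theta(\kappa)$ and $d=\Theta(n\omega)$ for which the optimal worst-case expected cost of an exact epoch of Acc-Prox-SVRG is $\Theta(n\omega\,\kappa^{1/4})$.*

*Proof.* Apply Theorem 3 with $n=100mb$ and $d=\lfloor s\min\{m,N\}\rfloor$. ∎

In this regime, the guarantees of [1] (with $b=1$) and of [5] both give a constant-factor decrease of the error per $O(n)$ component gradients. With lazy updates, mS2GD spends $O(n\omega\log\kappa)$ operations on them. Thus the two methods have gradient bounds of the same order but polynomially different arithmetic costs.

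## V. Optimal Implementation for Sparse Data

A *phase* of (3) is a maximal run of iterates with the same sign in $\{-,0,+\}$. A *positive excursion* is a positive phase preceded by some $x_t\le0$ with $t\ge0$. Negative excursions are defined symmetrically.

**Lemma 1** (Excursions shorten). *Let Assumption 1 hold. If $|c|\ge1$, there are at most five phases. If $|c|<1$, the lengths $T_1,T_2,\dots$ of the successive excursions of either fixed sign are finite and satisfy*

$$T_1>T_2>\cdots,\qquad (j-1)\,T_j\le1032\,N.$$

*Consequently, the first $\tau$ steps contain $O(\sqrt{\min\{\tau,N\}})$ phases.*

Each step that produces a positive iterate multiplies $(x_t,x_{t-1},1)^T$ by a fixed invertible matrix $Q_+$. Each step that produces a negative iterate multiplies it by a matrix $Q_-$. We can therefore cross a phase with one matrix power once we know its length.

**Algorithm 2** (lazy update with momentum). Repeat the applicable step until the gap is used up.

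1. In a zero phase, take single steps. After three consecutive zeros, return $(0,0)$.
2. If $|c|<1$ and an excursion starts whose predecessor of the same sign had length $T$, find its length by testing $T-1,T-2,T-4,\dots$ and then bisecting. Cross it, and store its length and matrix power.
3. In any other phase, find its end by bisection over the remaining time, and cross it.

A phase that outlasts the gap is crossed only up to the end of the gap. Step 2 is the doubling search of [12], started from the previous answer. It avoids paying a logarithm for every phase.

To run an epoch we use the bookkeeping of [1, Algorithm 2]. Each coordinate stores its last two values and a time stamp. It is brought up to date when a sampled row needs it, and once more at the end of the epoch.

## VI. Conclusion

Acc-Prox-SVRG can exploit sparsity, but only partly. In the range of Theorem 3, its optimal cost per iteration is the geometric mean of the sparse cost $s$ and the dense cost $d$. A cost close to $s$ therefore requires changing the iterates, as dual averaging does in [6].

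Our lower bounds are worst-case statements about real arithmetic. They concern reproducing the iterates and do not affect the convergence guarantee of [5]. The hard inputs need many digits, and the constants are large. We have not determined the cost of an approximate epoch, or the expected cost of an exact epoch with $mb\gg n$.

## Appendix A: Technical Results

Assumption 1 is in force throughout.

### A. The linear part and the energy

The polynomial $z^2-\gamma(1+\beta)z+\gamma\beta$ has nonnegative discriminant. It is nonnegative at $\beta$ and at $1$, and its vertex lies between these points. Hence its roots satisfy

$$\beta\le r_2\le r_1\le1,\qquad r_2^2\le r_1r_2=\gamma\beta\le\beta.$$

In particular, $1-r_2^2\ge1/N$ and $1-r_2\ge1/(2N)$. Put

$$w_t=x_t-r_1x_{t-1},\qquad\text{so that}\qquad \gamma y_t=r_1x_t+r_2w_t.$$

For $k\ge1$ define

$$G_k=\sum_{i=0}^{k-1}r_1^{k-1-i}r_2^i,\qquad B_k=\sum_{i=1}^kG_i,\qquad\theta_k=\frac{B_k}{G_k},$$

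and let $G_0=B_0=0$. The ratio $G_k/k$ is the mean of $z^{k-1}$ over $[r_2,r_1]$, so it is nonincreasing in $k$. Therefore

$$k\beta^{k-1}\le G_k\le\min\{k,2N\},\qquad \theta_k\ge\frac{k+1}2.\tag{4}$$

If $x_1,\dots,x_k>0$ in (3) and $\eta=1+c$, then induction gives

$$w_k=r_2^kw_0-\eta\sum_{i=0}^{k-1}r_2^i,\qquad x_k=r_1^kx_0+G_k\,(r_2w_0-\eta\theta_k).\tag{5}$$

We use a variant of the usual energy for inertial proximal methods [13].

**Lemma 2** (Energy). *Let $|c|\le1$, $\psi(x)=|x|+cx$ and $\mathcal E_t=\psi(x_t)+w_t^2/2$. If $x_{t+1}=S(\gamma y_t-c+\xi_t)$, then $w_{t+1}=r_2w_t+\xi_t-\sigma_{t+1}$ for some $\sigma_{t+1}\in\partial\psi(x_{t+1})$, and*

$$\mathcal E_{t+1}\le\mathcal E_t-\frac{w_t^2}{2N}-\frac{\sigma_{t+1}^2}2+r_2w_t\xi_t+\frac{\xi_t^2}2.\tag{6}$$

*Proof.* The formula for $w_{t+1}$ is the optimality condition of the proximal step, and it holds for every $c$. Since $\psi$ is convex, nonnegative and positively homogeneous,

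$$\psi(x_{t+1})\le\psi(r_1x_t)+\sigma_{t+1}w_{t+1}\le\psi(x_t)+\sigma_{t+1}w_{t+1}.$$

Moreover, $\sigma_{t+1}w_{t+1}+\frac12w_{t+1}^2=\frac12(r_2w_t+\xi_t)^2-\frac12\sigma_{t+1}^2$. Now use $r_2^2\le1-1/N$. ∎

### B. Windows and itineraries

In this subsection $c=0$. We use the classical method of covering intervals from one-dimensional dynamics [14].

Say that the coordinate is *launched with $u$* at time $0$ if $x_0=0$ and $x_1=S(u)$, after which it follows (3). While it stays positive, it equals

$$X_k(u)=G_ku-B_k=G_k(u-\theta_k).$$

Define

$$W_k=[\theta_k-2/G_k,\ \theta_k],\qquad \Psi_k(u)=\gamma\beta X_{k-1}(u).$$

**Lemma 3** (Covering). *Let $k\ge21$ and $100k^2\le N$.*

*(a) Every point of $W_k$ is within $0.1$ of $(k+1)/2$.*

*(b) After a launch with $u\in W_k$ we have $x_1,\dots,x_{k-1}>0$ and $x_k=0$. At time $k$ the coordinate is launched with $-\Psi_k(u)$.*

*(c) The affine map $\Psi_k$ has slope at least $k/2$. If $k\ge25$, then $\Psi_k(W_k)\supseteq W_{k-3}\cup W_{k-4}$.*

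*Proof.* From (4) and $\theta_1=1$ we get, for $1\le i\le k$,

$$i-0.01\le G_i\le i,\qquad \frac{i+1}2\le\theta_i\le\frac{i+1}2+0.01.\tag{7}$$

This gives (a).

For $u\in W_k$ it also gives $u>\theta_i$ for all $i<k$, so $x_i=X_i(u)>0$. The argument of $S$ that produces $x_k$ is $X_k(u)+1\in[-1,1]$. Hence $x_k=0$ and $\gamma y_k=-\Psi_k(u)$, proving (b).

The slope of $\Psi_k$ is $\gamma\beta G_{k-1}$, which is at least $k/2$ because $\gamma\beta\ge\beta^2\ge1-2/N$. Next,

$$G_k-G_{k-1}=r_2^{k-1}-(1-r_1)G_{k-1}\in[1-2k/N,\ 1],$$

$$X_{k-1}(u)=X_k(u)-(G_k-G_{k-1})\,u+G_k.$$

For $u\in W_k$, part (a) and (7) show that $X_{k-1}(u)$ is within $0.13$ of $X_k(u)+(k-1)/2$. Multiplying $X_{k-1}(u)$ by $\gamma\beta$ changes it by at most $2k/N\le0.02$. As $X_k$ maps $W_k$ onto $[-2,0]$,

$$\Psi_k(W_k)\supseteq\Big[\tfrac{k-5}2+0.15,\ \tfrac{k-1}2-0.15\Big].$$

By (a), this interval contains $W_{k-3}$ and $W_{k-4}$. ∎

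Fix an integer $K\ge64$ with $N\ge40000K^2$. An *itinerary* is a sequence $(k_1,\dots,k_\ell)$ with

$$\ell\le4K,\qquad k_1=20K,\qquad k_i-k_{i+1}\in\{3,4\}.$$

All its terms exceed $4K$, so Lemma 3 applies to them. Its *cylinder* is the set of $u\in W_{k_1}$ such that $\Psi_{k_{i-1}}\circ\dots\circ\Psi_{k_1}(u)\in W_{k_i}$ for $2\le i\le\ell$.

Lemma 3 and the oddness of $S$ give three facts:

- Each cylinder is a nondegenerate closed interval, which $\Psi_{k_{\ell-1}}\circ\dots\circ\Psi_{k_1}$ maps affinely onto $W_{k_\ell}$.
- Different itineraries of the same length have disjoint cylinders.
- A launch from the cylinder produces flights of $k_1,\dots,k_\ell$ steps with alternating signs, each ending exactly at zero.

Let $\pi$ be the law of $u$ obtained by drawing a uniform itinerary of length $4K$, and then a uniform point of its cylinder. It has a density and is supported in $[0,11K]$.

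Let $20K^2\le q\le40K^2$. A full itinerary lasts at least $48K^2$ steps. So there is a first index $\ell$ with $k_1+\dots+k_\ell\ge q$, and $\ell\ge K$. On the cylinder of $(k_1,\dots,k_\ell)$, the signs of $x_1,\dots,x_q$ are constant and $y_q$ is an affine function of the launch. We write $Y_q[u]$ for this affine function, taken on the cylinder containing $u$.

**Lemma 4** (Many affine pieces). *For $20K^2\le q\le40K^2$ and every affine function $Y$,*

$$\pi\{u:\ Y_q[u]=Y\}\le2^{-K/2}.$$

*Proof.* Put $q'=q-(k_1+\dots+k_{\ell-1})$, and let $v\in W_{k_\ell}$ be the magnitude of the $\ell$th launch. Then

$$(-1)^{\ell-1}y_q=\begin{cases}(X_{q'+1}(v)+1)/\gamma,&q'<k_\ell,\\ -\beta X_{k_\ell-1}(v),&q'=k_\ell.\end{cases}$$

This is a nonconstant affine function of $v$. The triple $(\ell,q',k_\ell)$ thus determines the image $I$ of the cylinder under $y_q$. If $Y_q[u]=Y$, the cylinder must be $Y^{-1}(I)$, so each triple accounts for at most one cylinder.

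There are at most $1600K^3$ triples, and each cylinder has probability $2^{1-\ell}\le2^{1-K}$. Finally, $3200K^3\,2^{-K}\le2^{-K/2}$ for $K\ge64$. ∎

## Appendix B: Proofs

### A. Proof of Lemma 1

Suppose that $c\ge1$. Then every $\sigma_t\ge0$, so $w_t\le0$ implies $w_{t+1}\le0$. Since $x_{t+1}=r_1x_t+w_{t+1}$, the sign of $x_t$ is first nondecreasing and then nonincreasing. This allows at most five phases. The case $c\le-1$ is symmetric.

Now let $|c|<1$. By symmetry it suffices to treat positive excursions. Put $\eta=1+c>0$. By (6), the energy is nonincreasing.

*Strict decrease.* Shift time so that $x_0\le0$ and $x_1,\dots,x_T>0$. By (4) and (5),

$$r_2w_0>\frac{\eta(T+1)}2,\qquad\text{and hence}\qquad\mathcal E_0>\frac{\eta^2(T+1)^2}8.\tag{8}$$

So the excursion is finite. Let $T$ be its length, and put $V=\eta-r_2w_T$. By (5), (8) and the convexity of $i\mapsto r_2^i$,

$$V=\eta\sum_{i=0}^Tr_2^i-r_2^{T+1}w_0<\eta(T+1)\frac{1+r_2^T}2-r_2^T\,\frac{\eta(T+1)}2=\frac{\eta(T+1)}2.$$

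The first equality also gives $V\le2\eta N$.

We have $w_{T+1}\le x_{T+1}\le0$ and $V=|w_{T+1}|+\eta-\sigma_{T+1}$, where $\sigma_{T+1}\le\eta$. If $x_{T+1}=0$, this gives $\mathcal E_{T+1}\le V^2/2$. If $x_{T+1}<0$, then $V=|w_{T+1}|+2$ and $\psi(x_{T+1})\le2|w_{T+1}|$, with the same conclusion. Thus

$$\mathcal E_{T+1}<\frac{\eta^2(T+1)^2}8,\qquad\mathcal E_{T+1}\le2\eta^2N^2.\tag{9}$$

Comparing (9) with (8) for the next excursion gives $T_{j+1}<T_j$ and $T_{j+1}<4N$.

*Effect of damping.* Consider an excursion of length $T<4N$. For $0\le k\le T/8$ we have $r_2^k\ge1-k/N\ge1/2$. By (5) and (8),

$$w_k\ge w_0/2-\eta k\ge\eta T/8.$$

By (6), the excursion therefore dissipates at least $\eta^2T^3/(1024N)$ energy.

Let $U\le4N$ be a positive integer, and consider the excursions with $j\ge2$ and $U\le T_j<2U$. After the first of them, the energy is below $\eta^2U^2/2$ by (9). Their number is thus at most $1+512N/U\le516N/U$. Summing over $U=T_j,2T_j,4T_j,\dots$ gives $j-1\le1032N/T_j$.

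*Counting phases.* Suppose that $j_*$ positive excursions are completed within $\tau$ steps, and let $M=\min\{\tau,N\}$. Monotonicity gives $jT_j\le\tau$ for $j\le j_*$. Hence

$$T_j\le2064\,M/j\qquad(2\le j\le j_*).\tag{10}$$

Also $T_j\ge j_*-j+1$. Taking $j=\lceil j_*/2\rceil$ gives $j_*=O(\sqrt M)$. Apart from completed excursions there are at most two nonzero phases, and zero phases are separated by nonzero ones. ∎

### B. Proof of Theorem 1

*Part (i).* We bound the cost of Algorithm 2. Three consecutive zeros imply $S(-c)=0$, so all later iterates vanish. Thus Step 1 is correct and costs $O(1)$ per phase.

For Step 3, continue the affine recursion of the current phase beyond its end. Along this recursion $w_k$ is monotone, so it changes sign at most once. Before and after that change, the sign of $x_k$ is monotone. Three bisections therefore locate the end of the phase, or show that it outlasts the gap. Using the powers $Q_\pm^{2^i}$ and the precomputed constant $r_1$, they cost $O(\log\tau)$. Step 3 is used $O(1)$ times.

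For Step 2, consider a positive excursion and again continue its affine recursion. When $x_k$ first becomes nonpositive we have $w_k\le0$. Since $\eta>0$, both then stay nonpositive. So the test $x_k\le0$ is monotone for $k\ge1$, and by Lemma 1 it holds at $k=T_j$, the previous length.

Starting from the stored matrix $Q_+^{T_j}$ and using the powers $Q_+^{-2^i}$, the search finds $T_{j+1}$ and $Q_+^{T_{j+1}}$ in

$$O\big(\log(2+T_j-T_{j+1})\big)$$

operations. The term $j=1$ costs $O(\log\tau)$, as does a final excursion cut off by the end of the gap.

For $i\ge1$, the remaining differences with $2^i\le j<2^{i+1}$ sum to at most $2064M2^{-i}$, by (10). By concavity of the logarithm, they cost

$$O\big(2^i\log(2+2064\,M4^{-i})\big)$$

together. Summing over $2^i\le j_*=O(\sqrt M)$ gives $O(\sqrt M)$. Negative excursions are symmetric.

*Part (ii).* Let $K=\lfloor\sqrt M/200\rfloor\ge64$. Restrict the input to $c=0$, $x_0=0$ and $x_{-1}=-u/(\gamma\beta)$. This is a launch with $u$.

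There are $2^K$ itineraries of length $K+1$. The pair $(k_{K+1},\,k_1+\dots+k_{K+1})$ takes at most $(K+1)^3$ values. Choose a family of at least $2^K/(K+1)^3$ itineraries on which this pair is constant.

Extend each of them by $K$ flights in two ways. In the first, all new decrements are $3$. In the second, the first new decrement is $4$ and the others are $3$. The second extension ends at a time $t\le60K^2\le\tau$ that is common to the family, and on its cylinder $x_t=0$.

The first extension ends at time $t+K$. Its last flight has the odd number $2K+1$, so it is positive, and it has length $k\ge12K$. By (7) and Lemma 3(a), on its cylinder

$$x_t\ge G_{k-K}\,(K/2-0.11)\ge5K^2.$$

The permitted error is at most $2K^2$. Hence the program's output minus $2.5K^2$ takes both signs on the cylinder of each member of the family.

Suppose that the tree has depth $\Delta$. It has at most $2^{\Delta+1}$ nodes. Every value it computes is a ratio of polynomials in $u$ of degree at most $2^\Delta$. Mark the zeros and poles of all tested values, and of all outputs minus $2.5K^2$, ignoring functions that vanish identically. At most $4^{\Delta+1}$ points are marked.

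On an interval with no marked point, both the path and the sign of the output minus $2.5K^2$ are constant. Each of our disjoint cylinders must therefore contain a marked point. Thus $4^{\Delta+1}\ge2^K/(K+1)^3$, and $\Delta=\Omega(K)$. ∎

### C. Proof of Theorem 2

The map is continuous, and affine on each of the finitely many convex sets where the signs of the iterates are fixed. It suffices to bound its linear parts.

A zero phase contributes a power of $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, whose norm is at most $1$. A nonzero phase of length $k\le\tau$ contributes

$$\begin{pmatrix}G_{k+1}&-\gamma\beta G_k\\ G_k&-\gamma\beta G_{k-1}\end{pmatrix},$$

whose norm is at most $4M$ by (4). Lemma 1 gives the upper bound $(4M)^{O(\sqrt M)}$.

For the lower bound, take $K$ and the inputs as in the proof of Theorem 1(ii). Any itinerary of length $K$ ends at a time $t\le20K^2\le\tau$, and all its terms are at least $16K$. On its cylinder, $|\partial x_{t-1}/\partial x_{-1}|$ is the product of the slopes of $\Psi_{k_1},\dots,\Psi_{k_K}$. By Lemma 3(c), this is at least $(8K)^K$. ∎

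### D. Proof of Theorem 3

*Part (i).* Computing $g$ costs $O(n\omega+d)$, and the steps on sampled coordinates cost $O(ms)$. There are at most $ms+d$ gaps, of total length at most $md$. A gap of length $\tau\ge1$ costs $O(\sqrt\tau)$ by Theorem 1. By the Cauchy–Schwarz inequality, all gaps together cost $O(\sqrt{(ms+d)md})$.

*Part (ii).* We construct a random problem, independent of the mini-batches, and bound the expected cost over both. Some fixed problem then satisfies the same bound.

**Step 1: the problem.** Set aside one coordinate, labelled $0$. From the others form $D=\lfloor(d-1)/(\omega-1)\rfloor$ disjoint blocks of $\omega-1$ coordinates. The blocks cover at least $d/2$ coordinates, and $d/(2\omega)\le D\le2d/\omega$. Put

$$n_0=\Big\lfloor\frac n{3D}\Big\rfloor,\qquad p=\frac{3n_0b}n,\qquad K=\Big\lfloor\frac{\sqrt{d/s}}{400}\Big\rfloor.$$

For large $C_0$, the hypotheses give $n_0\ge1$, $K\ge64$, $N\ge40000K^2$ and $40K^2<m/2$. They also give

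$$\frac s{4d}\le p\le\frac{2s}d,\qquad pK^2\le\frac1{80000},\qquad pK^2=\Omega(1).\tag{11}$$

For each block $J$ and each $i\in[n_0]$, create two *kick rows* and one *read row*:

$$\alpha\Big(e_0\pm\sum_{j\in J}u_{ij}e_j\Big),\qquad\delta\Big(e_0+\sum_{j\in J}\chi_{ij}e_j\Big).$$

Here the $e_j$ are coordinate vectors, $u_{ij}\sim\pi$, and $\chi_{ij}$ is uniform on $[0,1]$, all independently. The remaining rows are zero. A mini-batch contains $p$ rows of a given block in expectation.

Start from $\tilde x=Ze_0$. For each row $a$, use the Huber loss whose derivative at $z$ is $z-a^T\tilde x$ clipped to $[-H,H]$, where $H=b/(h\alpha)$. Then $g=0$.

We choose the positive constants $\alpha$, $Z$ and $\delta$ in this order. First take $\alpha^2\omega(11K)^2\le L-\nu$ and require $\delta\le\alpha$. This makes each $\nabla f_i$ $L$-Lipschitz.

Let $\zeta_{-1}=\zeta_0=1$ and $\zeta_{t+1}=\gamma(\zeta_t+\beta(\zeta_t-\zeta_{t-1}))$. Since $\zeta_t-r_1\zeta_{t-1}=r_2^t(1-r_1)\ge0$, every $\zeta_t$ is positive. By induction, $\zeta_{t+1}\le\gamma\zeta_t$. Hence $\zeta_{t+1}/\gamma\le\gamma<1$ for $t\ge1$.

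Clipping gives $\|\xi_t\|_\infty\le11Kb$, and $|S(z)-z|\le1$. So throughout the epoch, the vectors $x_t-Z\zeta_te_0$ and $y_t-Z(\zeta_{t+1}/\gamma)e_0$ are bounded independently of $Z$, $\delta$, $u$, $\chi$ and the mini-batches.

Take $Z$ so large that $x_t^0>0$ for all $t\le m$, and that every kick row has residual below $-H$ at $y_t$ for $1\le t<m$. A sampled kick row then contributes nothing to $\xi_0$, and for $t\ge1$ it contributes exactly

$$e_0\pm\sum_{j\in J}u_{ij}e_j\tag{12}$$

to $\xi_t$. Next take $\delta$ so small that read rows are never clipped. With $\varepsilon=h\delta^2/b$, a sampled read row contributes

$$-\varepsilon\Big(e_0+\sum_{j\in J}\chi_{ij}e_j\Big)\Big(y_t^0-Z+\sum_{j\in J}\chi_{ij}y_t^j\Big).\tag{13}$$

Since $x_t^0>0$, coordinate $0$ obeys a linear recursion. Solving it gives

$$x_m^0=\Gamma-\varepsilon\sum_{t=0}^{m-1}\Gamma_t\sum_{\substack{\text{read rows }(J,i)\\ \text{in }A_t}}\ \sum_{j\in J}\chi_{ij}\,y_t^j,\tag{14}$$

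where $\Gamma$ and $\Gamma_t$ depend on the mini-batches but not on $(u,\chi)$. As $\varepsilon\to0$ we have $\Gamma_t\to G_{m-t}>0$. There are finitely many sequences of mini-batches, so for small $\delta$ every $\Gamma_t$ is nonzero.

**Step 2: coordinates are usually at rest.** Fix the data and a block coordinate $j$. For $t\ge1$, the contribution of kick rows to $\xi_t^j$ depends only on $A_t$. It has mean zero, because kicks come in opposite pairs. Sampling without replacement has no larger variance than sampling with replacement, so its second moment is at most

$$\frac bn\cdot2n_0(11K)^2\le81\,pK^2.$$

Read rows contribute $O(\varepsilon)$, with a constant that depends on the parameters and $Z$ but not on $\delta$, $u$, $\chi$ or the mini-batches.

Apply (6) with $c=0$ and $\mathcal E_0=0$, noting that $\sigma_t^2=1$ whenever $x_t^j\ne0$. Taking expectations and summing gives

$$\sum_{t=1}^m\mathbf P(x_t^j\ne0)\le81\,pK^2m+O(\varepsilon)\le\frac m{900},\tag{15}$$

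after decreasing $\delta$ once more.

**Step 3: there are many isolated launches.** For $1\le t\le m/2$ and $j\in J$, call $(t,j)$ an *episode* if the following three conditions hold.

- (A) $x_{t-1}^j=x_t^j=0$.
- (B) $A_t$ contains exactly one row of $J$. It is a kick row with the plus sign, say with index $i$, and neither kick row of $(J,i)$ was sampled before.
- (C) The next mini-batch containing a row of $J$ is $A_{t+q}$, with $20K^2\le q\le40K^2$. It contains a read row of $J$ that is sampled at no other time in the epoch.

In an episode, coordinate $j$ is launched with $u_{ij}$ at time $t$ and follows (3) until it is read at time $t+q$.

The expected number of rows of $J$ sampled before time $t$ is at most $pm/2\le0.015\,n_0$. By Markov's inequality, with probability at least $0.97$ at most $n_0/2$ have been sampled. Condition on any such past. At least $n_0/2$ rows are then eligible in (B), so (B) has probability at least

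$$\frac{n_0}2\cdot\frac bn\,(1-p)\ge\frac p{12}.$$

For each admissible $q$, the following events then occur in succession:

- no row of $J$ is sampled strictly between $t$ and $t+q$, with probability at least $1-40pK^2\ge1/2$;
- $A_{t+q}$ contains exactly one row of $J$, a read row not sampled before, with probability at least $p/12$;
- this row is never sampled again, with probability at least $1-mb/n\ge1/2$.

Different values of $q$ give disjoint events. So (B) and (C) hold with conditional probability $\Omega(p^2K^2)$, which is $\Omega(p)$ by (11).

By (15), the expected number of times $t\le m/2$ that have such a past and satisfy (A) is at least $0.97\lfloor m/2\rfloor-m/450\ge m/4$. Summing over $j$, the number $\mathcal N$ of episodes satisfies

$$\mathbf E\,\mathcal N=\Omega(mdp)=\Omega(ms).\tag{16}$$

**Step 4: the path of the program identifies the piece used in every episode.** Fix the mini-batches, and with them the tree. Consider a pattern $\Sigma$ of signs of all the iterates that occurs for some input. Run the recursion with (12) and (13), replacing each use of $S$ by the affine branch that $\Sigma$ prescribes. This defines polynomials $y_t^{j,\Sigma}(u,\chi)$, and a polynomial $\Pi_\Sigma(u,\chi)$ in place of $x_m^0$. They satisfy (14) identically.

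Each leaf of the tree outputs a rational function of $(u,\chi)$. Distinct rational functions agree only on a null set. The input has a density, and there are countably many leaves and finitely many patterns. Hence, almost surely, the function at the leaf reached is *identical* to $\Pi_\Sigma$, where $\Sigma$ is the pattern of the actual input.

If the read row $(J,i')$ is sampled only at time $t'$, then (14) gives, for $j\in J$,

$$\frac{\partial\Pi_\Sigma}{\partial\chi_{i'j}}(u,0)=-\varepsilon\,\Gamma_{t'}\,y_{t'}^{j,\Sigma}(u,0).$$

As $\Gamma_{t'}\ne0$, the leaf determines the polynomial $y_{t'}^{j,\Sigma}(\cdot,0)$.

In an episode $(t,j)$, condition (A) makes the polynomials for $x_{t-1}^j$ and $x_t^j$ identically zero. By (B) and (C), $y_{t+q}^{j,\Sigma}$ then involves only the variable $u_{ij}$. It is the affine function $Y_q[u_{ij}]$ selected by the actual value of that variable. Thus, almost surely, $Y_q[u_{ij}]$ equals a function specified by the leaf, in every episode.

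**Step 5: counting comparisons.** Keep the mini-batches fixed. Conditions (B) and (C) depend only on them. Call the pairs that satisfy both *candidates*, and order them by time, breaking ties arbitrarily.

Each candidate $(t,j)$ has its own variable $u_{ij}$. By (B), and because $g=0$, this variable does not affect $x_0,\dots,x_t$. It is therefore independent of the variables of all earlier candidates, jointly with the events (A) for this and all earlier candidates.

Fix a leaf $\Lambda$ reached with positive probability, and give each candidate a factor:

- $1$, if (A) fails;
- $2^{K/2}$, if (A) holds and $Y_q[u_{ij}]$ is the function specified by $\Lambda$;
- $0$, otherwise.

By Lemma 4, each factor has conditional mean at most $1$ given the earlier factors. So their product has mean at most $1$. By Step 4, the product equals $2^{K\mathcal N/2}$ almost surely on the event that $\Lambda$ is reached. Hence

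$$\mathbf E\big[2^{K\mathcal N/2}\,\mathbf 1\{\Lambda\text{ is reached}\}\big]\le1.$$

Let $\Delta$ be the number of comparisons made, and let $\Delta_\Lambda$ be its value at $\Lambda$. Kraft's inequality gives

$$\mathbf E\big[2^{K\mathcal N/2-\Delta}\big]\le\sum_\Lambda2^{-\Delta_\Lambda}\le1.$$

By Jensen's inequality, $\mathbf E\Delta\ge\frac K2\,\mathbf E\mathcal N$. Averaging over the mini-batches and using (16), we obtain

$$\mathbf E\Delta=\Omega(msK)=\Omega\big(m\sqrt{sd}\big).\qquad∎$$
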